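# The number of candidate models and the limits of an impossibility result for model averaging estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The problem of estimating the distribution of a linear function of Leung and Barron's model averaging estimator is studied in Gaussian linear regression with known variance. Let there be $m$ auxiliary regressors and at most $M$ candidate models, among them the restricted and the unrestricted one. Let $\alpha$ be the tuning parameter, and let $\rho^2$ be the fraction of the least squares variance that is due to the auxiliary regressors. If $\Lambda=\min\{\alpha m/\log M,\sqrt{m/\log M}\}$ exceeds a constant, the minimax error is shown to be at least of order $\rho\Lambda$ for every list of models and most linear functions. A list attaining this order is constructed for every design. The result holds for the $L^1$-distance and for quantiles and, if $\rho\sqrt m$ is bounded, also at a fixed argument and in total variation. Hence adding models can make uniformly consistent estimation possible. For bounded $M$ and fixed $\alpha$, in contrast, no estimator of the distribution improves the worst-case $L^1$- or sup-norm error of the naive normal approximation by more than a factor that is free of the dimension.

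*AMS subject classifications:* primary 62C20, 62F10; secondary 62E15, 62J05.
*Keywords and phrases:* exponential weights, model averaging, estimation of distribution, minimax lower bound, many regressors.

## 1. Introduction

Leung and Barron [7] showed that an exponentially weighted average of least squares estimators has nearly the risk of the best of them, the excess being logarithmic in the number $M$ of candidate models. Inference based on this estimator calls for its distribution. Pötscher [11] derived that distribution for two models and a fixed number of regressors. For models that differ by one regressor, asymptotically orthogonal to the others, he proved that the cumulative distribution function (cdf) cannot be estimated uniformly consistently. He expected the same to be true for more models and more complicated designs. In this paper we determine how far the impossibility result extends when the number of regressors and the number of models are allowed to be large.

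We consider a linear function $a'\beta$ of the coefficients. Let $m$ be the number of regressors whose inclusion is in doubt, and let $\rho^2$ be the fraction by which omitting all of them lowers the variance of the least squares estimator of $a'\beta$. Suppose that the tuning parameter is fixed and that $m/\log M$ is sufficiently large. Theorem 6 says that, whatever the list of models, the minimax error in estimating the standardized distribution is at least of order
$$\rho\sqrt{m/\log M}$$
for most linear functions with the given $\rho$. It also says that a suitable list attains this order for all of them. Here error is measured in $L^1$ or at a quantile. If $\rho\sqrt m$ is bounded, it may also be measured at a fixed argument of the cdf, as in [11], or in total variation.

The two-model case is thus the hardest one in this range, and the impossibility can disappear when models are added. It does so in an orthogonal design, with $M\to\infty$ arbitrarily slowly, although the dependence of the distribution on the parameter does not vanish (Remark 7). Theorem 9 shows that this cannot happen for bounded $M$, in any dimension and for any linear function. For two models we find the order of the minimax error for all values of $m$, $\rho$ and the tuning parameter (Theorem 8). Section 5 treats the coefficient of a randomized Gaussian regressor, for a fixed tuning parameter and $\log M=o(m)$. A list that permits uniformly consistent estimation in $L^1$ can then be specified in advance if and only if $m^2/(n\log M)\to0$.

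Impossibility results related to [11] are given by Leeb and Pötscher [4, 5, 6] for shrinkage and post-model-selection estimators. In [6] they point out that their argument applies to non-regular estimators in general. These results keep the dimension fixed, as does the distribution theory for model averaging in Hjort and Claeskens [2] and Liu [8]. We know of no earlier bounds for this estimation problem that are sharp in $m$, $M$ or the tuning parameter. Like the results just cited, our lower bounds end in a two-point argument. The new difficulty is to locate the two points for an arbitrary list, since in high dimensions the distribution may change substantially only between parameters that are easy to tell apart.

## 2. The estimator and a representation of its distribution

Let $Y=X\beta+u$ with $u\sim N(0,\sigma^2I_n)$ and $\sigma>0$ known. The non-stochastic $n\times k$ matrix $X=[X_1:X_2]$ has rank $k$, where $X_1$ has at least one column and $X_2$ has $m\ge1$ columns. Partition $\beta$ accordingly, and put $\mathcal M_R=\{\beta:\beta_2=0\}$ and $\mathcal M_U=\mathbb R^k$. A *list* is a finite family of distinct linear subspaces $\mathcal M_j$, with $\mathcal M_R\subseteq\mathcal M_j\subseteq\mathcal M_U$, that includes $\mathcal M_R$ and $\mathcal M_U$. The integer $M\ge2$ always denotes an upper bound for the number of its members.

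Let $\hat\beta(j)$ be the least squares estimator in $\mathcal M_j$, let $P_j$ be the projection on $X\mathcal M_j$, and put $m_j=k-\dim\mathcal M_j$. For $\alpha>0$ the estimator of [7], parametrized as in [11], is
$$\tilde\beta=\sum_j\hat\lambda_j\hat\beta(j),\qquad \hat\lambda_j\propto\exp\left\{-\alpha\left(\|Y-P_jY\|^2/\sigma^2+2\dim\mathcal M_j\right)\right\},\tag{1}$$
with weights summing to one.

Fix $a\ne0$ in $\mathbb R^k$ and let $s_a^2=\sigma^2a'(X'X)^{-1}a$. The object to be estimated is the cdf $F_\beta$ of $a'(\tilde\beta-\beta)/s_a$. Define $\rho_j\ge0$ and $\rho$ by
$$\rho_j^2=1-\operatorname{Var}(a'\hat\beta(j))/s_a^2,\qquad \rho=\rho(a)=\rho_R.$$

Let the columns of the $n\times m$ matrix $\mathcal U$ be an orthonormal basis of the range of $P_U-P_R$. Put $h=X(X'X)^{-1}a$ and
$$V=\mathcal U'Y/\sigma,\qquad \mu=\mathcal U'X\beta/\sigma,\qquad Q_j=\mathcal U'(P_U-P_j)\,\mathcal U,\qquad r=-\mathcal U'h/\|h\|.$$
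Then $Z=V-\mu$ is $N(0,I_m)$, and $Q_j$ is an orthogonal projection of rank $m_j$, with $Q_U=0$ and $Q_R=I_m$. For $v\in\mathbb R^m$ let
$$S_j(v)=\|Q_jv\|^2-2m_j,\qquad \lambda_j(v)=\frac{e^{-\alpha S_j(v)}}{\sum_ie^{-\alpha S_i(v)}},\qquad \Psi(v)=\sum_j\lambda_j(v)Q_jv.\tag{2}$$
Representations of the following kind are well known; cf. [2, 9, 11].

**Proposition 1.** *We have $\|Q_jr\|=\rho_j$ and $a'(\tilde\beta-\beta)/s_a=\xi+\Delta$, where*
$$\xi=\frac{a'(\hat\beta(U)-\beta)}{s_a}=\sqrt{1-\rho^2}\,Z_0-r'Z,\qquad \Delta=\frac{a'(\tilde\beta-\hat\beta(U))}{s_a}=r'\Psi(V),\tag{3}$$
*and $Z_0\sim N(0,1)$ is independent of $Z$.*

*Proof.* Note that $a'\hat\beta(j)=h'P_jY$, $s_a=\sigma\|h\|$, and $P_U-P_j=\mathcal UQ_j\mathcal U'$. Hence $\rho_j=\|(P_U-P_j)h\|/\|h\|=\|Q_jr\|$ and $a'(\hat\beta(j)-\hat\beta(U))/s_a=r'Q_jV$. The exponents in (1) for $j$ and for $U$ differ by $-\alpha S_j(V)$, so $\hat\lambda_j=\lambda_j(V)$. The formula for $\xi=h'u/s_a$ follows from $h=P_Rh+\mathcal U\mathcal U'h$. □

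**Remark 2.** (i) The cdf depends on $\beta$ only through $\mu$, and we also write $F_\mu$. Every $\mu\in\mathbb R^m$ arises from some $\beta$, and every $r$ in the closed unit ball from some $a$. Every finite family of distinct orthogonal projections that contains $0$ and $I_m$ arises from some list. If $\rho>0$, we call $\theta=r/\rho$ the *direction* of $a$.

(ii) Averaging the inequality $S_j-\min_iS_i\le\alpha^{-1}\log(1/\lambda_j)$ gives
$$\sum_j\lambda_jS_j\le\min_jS_j+\alpha^{-1}\log M.\tag{4}$$
This is the entropy bound that underlies the oracle inequality in [7].

We measure error by one of five distances:
$$d_L(F,G)=\int|F-G|,\qquad d_{(p)}(F,G)=|F^{-1}(p)-G^{-1}(p)|,\qquad d_{[t]}(F,G)=|F(t)-G(t)|,$$
where $0<p<1$ and $t\in\mathbb R$ are fixed, the sup-distance $d_\infty$, and the total variation distance $d_{TV}$. The last is normalized so that $d_{[t]}\le d_\infty\le d_{TV}\le1$. The minimax risk is
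$$\mathcal R(d)=\inf_{\hat F}\sup_{\beta\in\mathbb R^k}\mathbb E_\beta\, d(\hat F,F_\beta),$$
where the infimum extends over all estimators, randomized ones included. Finally, put
$$q=\frac m{\log M},\qquad \Lambda=\min\{\alpha q,\sqrt q\},\qquad \Lambda^*=\max\{1,\min(\alpha m,\sqrt m)\}.\tag{5}$$
We write $\Phi$ and $\phi$ for the standard normal cdf and density, and $\Phi_y=\Phi(\cdot-y)$. The letters $c$ and $C$ denote positive constants whose values may change between occurrences.

## 3. Estimating the distribution: upper bounds

Since $\Delta$ is observable, $\check F=\Phi_\Delta$ is an estimator of $F_\beta$. Its accuracy is governed by
$$\nu=\max\Big\{\rho,\ \sup_\mu\operatorname{Var}_\mu(\Delta)^{1/2}\Big\}.$$

The following list makes $\nu$ small. Suppose $q\ge2$ and let $B=\lfloor\log_2M\rfloor$, so that $\frac12\log M\le B\le m$. Divide the coordinates of $\mathbb R^m$ into $B$ nonempty blocks of size at most $\lceil m/B\rceil\le3q$. The *block list* is given by the $2^B\le M$ coordinate projections on unions of blocks. [For orthogonal regressors, and $\mathcal U$ formed from the normalized columns of $X_2$, its models keep or omit whole groups of regressors.]

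**Theorem 3.** *Let $d$ be any of the five distances, and let $C_d$ be the constant of Lemma 12 in the Appendix.*

1. *For every list,*
$$\sup_\beta\mathbb E_\beta\,d(\check F,F_\beta)\le C_d\Big(\rho+2\sup_\mu\inf_y\mathbb E_\mu|\Delta-y|\Big)\le3C_d\,\nu.\tag{6}$$
2. *If $\log M\le\max(1,\alpha m)$, in particular if $M=2$, then $\nu\le6\rho\Lambda^*$ for every list.*
3. *If $q\ge2$, then $\nu\le18\rho\max(1,\Lambda)$ for the block list.*

*Proof.* Apply Lemma 12 with $y$ equal to the observed value of $\Delta$. The risk is then at most $C_d(\rho+\mathbb E_\mu|\Delta-\Delta^*|)$, where $\Delta^*$ is an independent copy of $\Delta$. This gives (6).

For Part 2, (4) and $S_U=0$ imply
$$\|\Psi(v)\|^2\le\sum_j\lambda_j(v)\|Q_jv\|^2\le2m+\alpha^{-1}\log M.\tag{7}$$
The derivative of $\Psi$ is
$$\sum_j\lambda_jQ_j-2\alpha\sum_j\lambda_j(Q_jv-\Psi)(Q_jv-\Psi)'.$$
This is a difference of two nonnegative definite matrices, so by (7) its operator norm is at most $\max(1,4\alpha m+2\log M)=4\alpha m+2\log M$. The Gaussian Poincaré inequality $\operatorname{Var}g(Z)\le\mathbb E\|\nabla g(Z)\|^2$, valid for continuously differentiable $g$ ([1], Theorem 3.20), and (7) now give
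$$\operatorname{Var}_\mu(\Delta)^{1/2}\le\rho\min\Big\{4\alpha m+2\log M,\ \sqrt{2m+\alpha^{-1}\log M}\Big\}.$$
The right-hand side is at most $6\rho$ if $\alpha m<1$, and at most $\rho\min(6\alpha m,\sqrt{3m})$ otherwise.

For the block list the weights factorize. Hence $\Delta=\sum_{i=1}^Br_i'\Psi_i(V_i)$, where $r_i$ and $V_i$ are the subvectors belonging to block $i$, and $\Psi_i$ is the map (2) for two models in that block. The summands are independent. By Part 2 the $i$-th has standard deviation at most $18\|r_i\|\max(1,\Lambda)$. Since $\sum_i\|r_i\|^2=\rho^2$, Part 3 follows. □

**Remark 4.** The estimator $\check F$ corresponds to the bias-corrected confidence interval of Hjort and Claeskens [2]. That interval is known to reproduce the interval from the unrestricted model; see [3, 12]. Wherever $\check F$ is shown below to have optimal order, no other method of estimating the distribution does essentially better in the worst case. The factorization of weights under orthogonality is also familiar; cf. [10].

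## 4. Estimating the distribution: lower bounds

We first record Le Cam's two-point bound. Suppose $\|\mu_1-\mu_2\|\le1$ and $d(F_{\mu_1},F_{\mu_2})\ge\delta$. Choose $\beta^{(i)}$ with $X\beta^{(i)}=\sigma\mathcal U\mu_i$. The two laws of $Y$ have total variation distance at most $2\Phi(1/2)-1<0.4$, and the two events $\{d(\hat F,F_{\mu_i})<\delta/2\}$ are disjoint. Therefore
$$\inf_{\hat F}\max_{i=1,2}\mathbb P_{\beta^{(i)}}\big(d(\hat F,F_{\beta^{(i)}})\ge\delta/2\big)\ge0.3,\qquad\text{and}\qquad\mathcal R(d)\ge0.15\,\delta.\tag{8}$$
We shall also use the mean $f(\mu)=\mathbb E_\mu\Delta$ of $F_\mu$ and its modulus
$$\omega=\sup\{|f(\mu_1)-f(\mu_2)|:\|\mu_1-\mu_2\|\le1\}.$$
The difference of two means is at most $d_L$, so $\mathcal R(d_L)\ge0.15\,\omega$.

In the next two theorems we assume $\rho>0$ and the following condition.

**(D)** Either $d$ is $d_L$ or $d_{(p)}$; or $d$ is $d_{[t]}$, $d_\infty$ or $d_{TV}$, and $\rho\sqrt m\le K$.

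The constants in these theorems depend only on $p$, or on $t$ and $K$, as applicable. They do not depend on $n$, $X$, $\sigma$, $a$, $\alpha$, $m$, $M$ or the list. Define
$$\kappa=\max_j\Big(\frac{m_j}m-\frac{\rho_j^2}{\rho^2}\Big)\ge0.$$
This number is small if every model that omits a given fraction of the auxiliary dimensions achieves at least about that fraction of the possible variance reduction.

**Theorem 5.** *Under (D) there are constants $\gamma_0,c>0$ with the following property. For every list with at most $M$ members that satisfies $\gamma:=\kappa+1/\Lambda\le\gamma_0$, the bounds (8) hold with $\delta=c\rho/\gamma$ for two parameters with $\|X(\beta^{(1)}-\beta^{(2)})\|\le\sigma$. Moreover, the family $\{F_\beta\}$ has $d$-diameter at least $c\rho\sqrt m$.*

The idea is that at $\mu=\sqrt m\,\theta$ the restricted and the unrestricted model are tied, and no other model is much better. On passing through this point, the bias has to fall from about $\rho\sqrt m$ to about zero within a distance of order $\gamma\sqrt m$.

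*Proof.* Since $d_{[0]}\le d_\infty\le d_{TV}$, we need only treat $d_L$, $d_{(p)}$ and $d_{[t]}$. Put $b=\rho\sqrt m$. For $0\le y\le b$ we have $d(\Phi_y,\Phi)\ge c_dy$, with $c_d=1$ in the first two cases and $c_d=\phi(|t|+K)$ in the third. Set
$$\eta=\frac{c_d}{20C_d},\qquad\gamma_0=\frac\eta{38},\qquad\epsilon=\frac{19\gamma}\eta\le\frac12,\qquad s_\pm=\sqrt{m(1\pm\epsilon)},\qquad\mu_\pm=s_\pm\theta.$$
Note that $q^{-1/2}\le\gamma$ and $(\alpha q)^{-1}\le\gamma$. In particular $q\ge16$, $\epsilon\sqrt m\ge1$ and $2\eta\sqrt m\ge1$.

*Step 1: The weights at $\mu_\pm$.* Put $\pi_j=\theta'Q_j\theta=\rho_j^2/\rho^2\in[0,1]$ and $\bar\pi=\sum_j\lambda_j(V)\pi_j$. If $\mu=s\theta$, then
$$S_j(V)=s^2\pi_j-m_j+W_j,\qquad W_j=2s\theta'Q_jZ+Z'Q_jZ-m_j.$$
By Lemma 13, $W=\max_j|W_j|$ satisfies $\mathbb EW\le9m/\sqrt q$ for $s=s_\pm$. Also $m_j\le m(\pi_j+\kappa)$.

At $\mu_+$ we thus have $S_j\ge m(\epsilon\pi_j-\kappa)-W$ for all $j$, while $S_U=0$. By (4),
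$$\epsilon\bar\pi\le\kappa+W/m+1/(\alpha q).$$
At $\mu_-$ we have $S_j\ge-m(\epsilon\pi_j+\kappa)-W$ for all $j$, while $S_R\le-\epsilon m+W$. By (4),
$$\epsilon(1-\bar\pi)\le\kappa+2W/m+1/(\alpha q).$$
Both right-hand sides have expectation at most $\kappa+19/\Lambda\le19\gamma=\epsilon\eta$. Hence $\mathbb E_{\mu_+}\bar\pi\le\eta$ and $\mathbb E_{\mu_-}(1-\bar\pi)\le\eta$.

*Step 2: The distributions at $\mu_\pm$.* At $\mu=s\theta$ we have $\Delta=\rho s\bar\pi+\rho\sum_j\lambda_j\theta'Q_jZ$. Furthermore,
$$\mathbb E\max_j|\theta'Q_jZ|\le\sqrt{2\log(2M)}\le2\sqrt{m/q}\le\eta\sqrt m/19.$$
Together with Step 1 this yields
$$\mathbb E_{\mu_+}|\Delta|\le2\eta b,\qquad\mathbb E_{\mu_-}|\Delta-\rho s_-|\le2\eta b.\tag{9}$$
Since $\rho\le2\eta b$ and $b/\sqrt2\le\rho s_-\le b$, Lemma 12 gives
$$d(F_{\mu_-},F_{\mu_+})\ge c_db/\sqrt2-4C_d\eta b\ge c_db/2.$$
This proves the claim about the diameter.

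*Step 3: Localization.* We have $s_+-s_-\le2\epsilon\sqrt m$. The segment from $\mu_-$ to $\mu_+$ can therefore be cut into at most $3\epsilon\sqrt m$ pieces of length at most one. The endpoints $\mu_1,\mu_2$ of one of these pieces satisfy
$$d(F_{\mu_1},F_{\mu_2})\ge\frac{c_d\rho}{6\epsilon}=\frac{c_d\eta}{114}\cdot\frac\rho\gamma.$$
Now apply (8). □

With $\eta=1/20$, (9) also gives $f(\mu_-)-f(\mu_+)\ge b/2$. The argument of Step 3 then shows that, for an absolute constant $c$,
$$\omega\ge c\rho/\gamma\qquad\text{whenever }\gamma\le1/760.\tag{10}$$

For any given list, $\kappa$ is small for most directions. This leads to the main result.

**Theorem 6.** *Under (D) there are constants $\Lambda_0,c,C>0$ such that the following holds for every design whenever $\Lambda\ge\Lambda_0$.*

1. *For every list with at most $M$ members there is a subset of the unit sphere of $\mathbb R^m$, of uniform probability at least $1-2M^{-9}$, such that $\mathcal R(d)\ge c\rho\Lambda$ for all $a$ whose direction lies in this subset.*
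2. *Taking the infimum over all lists with at most $M$ members,*
$$c\rho\Lambda\ \le\ \inf_{\text{lists}}\ \sup_{a:\,\rho(a)=\rho}\ \mathcal R(d)\ \le\ C\rho\Lambda.\tag{11}$$
*The upper bound is achieved by the block list and the estimator $\check F$.*

*Proof.* Take $\Lambda_0=41/\gamma_0$. The vector $Z/\|Z\|$ is uniformly distributed on the sphere. By the second part of Lemma 13, $\kappa\le40/\sqrt q$ holds on a set of directions of probability at least $1-2M^{-9}$. On this set $\gamma\le41/\Lambda\le\gamma_0$, and Theorem 5 gives Part 1. Part 2 follows from Part 1, Remark 2(i) and Theorem 3. □

**Remark 7.** (i) Let $X'X=nI_k$, $k=m+1$ and $a=(1,1/m,\dots,1/m)'$. Then $\rho^2=1/(m+1)$, so (D) holds with $K=1$. Every list of models defined by subsets of the regressors has $\kappa=0$. Fix $\alpha$ and $t$, and let $\log M=o(m)$. By Theorems 3 and 5, the smallest value of $\mathcal R(d_{[t]})$ over such lists has exact order
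$$1/\sqrt{\log M}.$$
For the block list, $\check F$ is uniformly consistent in total variation as soon as $M\to\infty$. Yet the oscillation of $F_\beta(t)$ over $\beta$ stays bounded away from zero. [There is no conflict with [11], where $k$ is fixed and the entire vector is considered.]

(ii) For $\alpha\le1/4$ the oracle inequality of [7] has remainder $\alpha^{-1}\sigma^2\log M$. The condition $\Lambda\ge\Lambda_0$ then holds whenever this remainder is a sufficiently small fraction of $m\sigma^2$, the largest saving that a candidate model can offer over the unrestricted one. We have not tried to optimize the constants.

(iii) Exceptional directions cannot be avoided. Given $a$, use the span of $r$ and its orthogonal complement as two blocks. The proof of Theorem 3 shows that the resulting list has $\nu\le6\rho$ for this particular $a$.

For two models no condition on $\Lambda$, on $\rho\sqrt m$ or on the direction is needed.

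**Theorem 8.** *For the list $\{\mathcal M_R,\mathcal M_U\}$ there are absolute constants $c,C>0$ such that, for all $X$, $a$ and $\alpha$,*
$$c\rho\Lambda^*\le\mathcal R(d_L)\le C\rho\Lambda^*,\qquad c\min(1,\rho\Lambda^*)\le\mathcal R(d_\infty)\le\mathcal R(d_{TV})\le C\min(1,\rho\Lambda^*).$$

*Proof.* We may assume $\rho>0$. Theorem 3 gives the upper bounds and $\nu\le6\rho\Lambda^*$. By (8) and Lemma 14 it suffices to show $\omega\ge c\rho\Lambda^*$. Take $M=2$ and note that $\kappa=0$. If $\Lambda^*\ge760$, then $\Lambda\ge\Lambda^*$ and (10) applies.

Otherwise $\nu\le C\rho$, and we consider $\psi(s)=f(s\theta)$. Differentiation of the normal density gives
$$\psi'(s)=\mathbb E_{s\theta}[\Delta\,\theta'Z],\qquad\psi''(s)=\mathbb E_{s\theta}[\Delta((\theta'Z)^2-1)].$$
Thus $|\psi''|\le\sqrt2\,\nu\le C\rho$. Since $\lambda_R(v)\ge1/2$ for $\|v\|^2\le2m$,
$$\psi'(0)=\rho\,\mathbb E[\lambda_R(Z)(\theta'Z)^2]\ge\tfrac12\rho\,\mathbb P(\chi^2_{m+2}\le2m)\ge c\rho.$$
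Here we used that the probability is positive for every $m$ and tends to one. Taylor's formula, applied at a sufficiently small absolute constant $s$, gives $\omega\ge c\rho$, which suffices because $\Lambda^*<760$. □

By Theorem 3, the upper bounds in Theorem 8 hold for every list with $\log M\le\alpha m$. Up to constants, the two-model problem is therefore the hardest in this range.

We next show that the phenomenon in Remark 7(i) requires $M\to\infty$. Let
$$\bar\Delta=\sup_{Y\in\mathbb R^n}|a'(\tilde\beta-\hat\beta(U))|/s_a.$$
This is finite by (7), as was noted for two models in Remark 6 of [11]. For a bounded number of models it determines the minimax risk.

**Theorem 9.** *There are constants $c,C>0$, depending only on $M$ and $\alpha$, such that for every design, every $a$ and every list with at most $M$ members,*
$$c\bar\Delta\le\mathcal R(d_L)\le\bar\Delta,\qquad c\min(1,\bar\Delta)\le\mathcal R(d_\infty)\le\mathcal R(d_{TV})\le C\min(1,\bar\Delta).$$
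*The upper bounds are achieved by the non-random estimator $\hat F=\Phi$.*

*Proof.* We may assume $\rho>0$. It suffices to prove
$$\max(\rho,\bar\Delta)\le C\omega.\tag{12}$$
Indeed, $\nu\le\max(\rho,\bar\Delta)$, so the lower bounds then follow from (8) and Lemma 14. Also $d_L(F_\mu,\Phi)\le\mathbb E_\mu|\Delta|\le\bar\Delta$. Finally, (12) and $\omega\le2\bar\Delta$ give $\rho\le C\bar\Delta$, so Lemma 12 with $y=0$ gives the bound for $d_{TV}$.

*Step 1: Passing to sublists.* We remove models by sending the parameter to infinity, a device used for selection procedures in [3]. Let $I_j=\{i:\mathcal M_i\supseteq\mathcal M_j\}$. Define $\Psi^{(j)}$ as in (2), but with all sums restricted to $I_j$, and put $f_j(\mu)=\mathbb E_\mu r'\Psi^{(j)}(V)$.

A real vector space is not a finite union of proper subspaces. Hence there is $z\in\ker Q_j$ with $Q_iz\ne0$ for all $i\notin I_j$. For $i\in I_j$ we have $Q_i(v+sz)=Q_iv$. For $i\notin I_j$ we have $\lambda_i(v+sz)\le e^{-\alpha S_i(v+sz)}$, and $S_i(v+sz)$ grows quadratically in $s$. Thus $\Psi(v+sz)\to\Psi^{(j)}(v)$ as $s\to\infty$. By (7) and bounded convergence, $f(\mu+sz)\to f_j(\mu)$. Consequently
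$$|f_j(\mu_1)-f_j(\mu_2)|\le(1+\|\mu_1-\mu_2\|)\,\omega.\tag{13}$$

*Step 2: Induction over the models.* Let $g_j=e^{-\alpha S_j}/\sum_{i\in I_j}e^{-\alpha S_i}$ and $H_j(v)=g_j(v)\,r'Q_jv$. For $j\ne U$, the function $H_j$ has the form treated in Lemma 15, with $w=Q_jr$ and the projections $E_i=Q_j-Q_i$, $i\in I_j\setminus\{j\}$. Let $b_j$ be the number $b$ of that lemma, and put $b_U=0$.

In any family of models that contains $I_i$, the weight of model $i$ is at most $g_i$. Also $I_i\subseteq I_j$ for $i\in I_j$. Part 1 of Lemma 15 therefore gives
$$\rho\le b_R,\qquad\bar\Delta\le C\sum_jb_j,\qquad|f_j(\mu)-\mathbb E_\mu H_j(V)|\le C\sum_{i\in I_j\setminus\{j\}}b_i.$$
Combining the last inequality with (13) and Part 2 of Lemma 15, we obtain
$$b_j\le C\Big(\omega+\sum_{i\in I_j\setminus\{j\}}b_i\Big).$$
For each $i$ in this sum, $I_i$ is a proper subset of $I_j$. Induction on the cardinality of $I_j$, which is at most $M$, yields $b_j\le C\omega$ for all $j$. This proves (12). □

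**Remark 10.** (i) Let $M$ and $\alpha$ be fixed, and let everything else vary with $n$. By Theorem 9, the cdf can be estimated uniformly consistently in the sup-norm only if $a'\tilde\beta$ is uniformly asymptotically equivalent to the unrestricted least squares estimator. In this sense the expectation expressed in [11] is correct for any bounded number of models, however many regressors there are.

(ii) Two questions are left open. We have not determined the best dependence on $M$ of the constants in Theorem 9. Nor have we determined the order of the middle term of (11) for $d_{[t]}$, $d_\infty$ and $d_{TV}$ when $\rho\sqrt m$ is unbounded, apart from the cases covered by Theorems 8 and 9.

## 5. The coefficient of a randomized regressor

Small values of $\rho$ together with large $m$ arise naturally when the regressor of interest is assigned at random. Let $X_1=x\sim N(0,I_n)$ be a single column drawn independently of $u$, and let $a'\beta=\beta_1$. The matrix $X_2$, of rank $m<n$, is arbitrary. Both $X_2$ and the list are fixed before $x$ is drawn. Distributions and risks are conditional on $x$, so $\mathcal R(d)$ is a function of $x$. The block list of Section 3 depends on $x$ through $\mathcal U$, and so it is not available here.

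**Theorem 11.** *Let $\alpha$ be fixed and let $n\to\infty$, with $m=m_n<n$ and $M=M_n\ge2$ satisfying $\log M=o(m)$. Let $d$ be $d_L$ or $d_{(p)}$. A sequence of non-random lists with at most $M$ members for which $\mathcal R(d)\to0$ in probability exists if and only if*
$$\frac{m^2}{n\log M}\to0.\tag{14}$$
*Under (14) the lists can be chosen so that the maximal risk of $\check F$ tends to zero in probability for all five distances.*

For example, with $m$ of order $n^{3/4}$ it is necessary that $\log M/\sqrt n\to\infty$.

*Proof. Step 1: Necessity.* Let $\Pi_j$ be the projection on $\{X_2\beta_2:\beta\in\mathcal M_j\}$. Put $x_0=(I-\Pi_U)x$ and $T_j=\|(\Pi_U-\Pi_j)x\|^2$. The variance of $\hat\beta_1(j)$ is $\sigma^2/(\|x_0\|^2+T_j)$. Hence
$$\rho_j^2=\frac{T_j}{\|x_0\|^2+T_j},\qquad\frac{\rho_j^2}{\rho^2}\ge\frac{T_j}{T_R},\qquad\frac{n\rho^2}m\to1\ \text{ in probability}.$$
Apply Lemma 13 to the projections $\Pi_U-\Pi_j$, of rank $m_j$, within the column space of $X_2$. It shows that $\kappa\le40/\sqrt q$ with probability at least $1-2^{-8}$. Since $q\to\infty$, eventually $\Lambda=\sqrt q$. By Theorem 5, $\mathcal R(d)\ge c\sqrt{mq/n}$ with probability at least $0.99$ for large $n$. Thus (14) is necessary.

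*Step 2: A list and an integral formula.* Assume (14). Split the column space of $X_2$ into $B=\lfloor\log_2M\rfloor$ orthogonal subspaces of dimensions $1\le l_i\le3q$. For $A\subseteq\{1,\dots,B\}$, let model $A$ contain $x$ and omit the subspaces with $i\in A$. This list does not depend on $x$, but its weights no longer factorize.

By equivariance and rescaling we may assume $\sigma=1$, $\|x_0\|=1$ and $\beta_1=0$. Let $x_i$ and $Y_i$ be the coordinate vectors of $x$ and $Y$ in an orthonormal basis of the $i$-th subspace. Then $\xi=x_0'Y$ and $Y_1,\dots,Y_B$ are independent. Put
$$\tau_A=\sum_{i\in A}\|x_i\|^2,\qquad\tau=\sum_{i=1}^B\|x_i\|^2=\frac{\rho^2}{1-\rho^2},\qquad\delta=\sqrt{\tau q}.$$
By (14), $\delta\to0$ in probability. From now on we condition on $x$ and suppose that $q\ge1$ and that $\delta$ is small. Constants depend only on $\alpha$.

The quadratic
$$L_A(t)=(t-\xi)^2+\sum_{i\in A}\big(\|Y_i-tx_i\|^2-2l_i\big)$$
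has leading coefficient $1+\tau_A$ and minimizer $\hat\beta_1(A)$. Moreover, $\hat\lambda_A\propto\exp(-\alpha\min_tL_A(t))$. So $\tilde\beta_1$ is the mean of the density proportional to
$$\sum_A\sqrt{1+\tau_A}\,e^{-\alpha L_A(t)}=\chi(t)\,e^{-\alpha(t-\xi)^2}\prod_{i=1}^B\Big(1+e^{-\alpha(\|Y_i-tx_i\|^2-2l_i)}\Big),\tag{15}$$
where $1\le\chi(t)\le\sqrt{1+\tau}$. The logarithmic derivative of the product is $2\alpha G(t)$, where $G(t)=\sum_ix_i'\Psi_i(Y_i-tx_i)$ and $\Psi_i$ is the two-model map in dimension $l_i$.

*Step 3: Concentration of $\Delta$.* By (7), $\|\Psi_i\|\le C\sqrt q$. Independence gives $\operatorname{Var}G(t)\le C\delta^2$. Differentiation of the normal density shows that $\bar G=\mathbb EG$ satisfies $|\bar G'|\le C\tau\sqrt q\le C\delta$. Being bounded and continuous, $\bar G$ has a fixed point $y$, which does not depend on $Y$.

Substitute $t=\xi+y+s$ in (15). Then $\Delta-y$ is the mean of the density proportional to
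$$\chi(\xi+y+s)\exp\{-\alpha s^2+2\alpha J(s)\},\qquad J(s)=\int_0^s\big(G(\xi+y+z)-y\big)\,dz.\tag{16}$$
Writing $G-y=(G-\bar G)+(\bar G-\bar G(y))$, we find $|J(s)|\le\Xi\,(1+|s|)^{3/2}+C\delta s^2$, where
$$\Xi=C\delta|\xi|+\int_{\mathbb R}\big|(G-\bar G)(\xi+y+z)\big|\,(1+|z|)^{-3/2}dz.$$
Since $G$ is independent of $\xi$, Minkowski's inequality gives $\mathbb E\,\Xi^2\le C\delta^2$.

By Young's inequality, $2|J(s)|\le s^2/2+C(1+\Xi^4)$ for small $\delta$. The function in (16) thus lies between $e^{-3\alpha s^2/2-D}$ and $2e^{-\alpha s^2/2+D}$, with $D=C(1+\Xi^4)$. Under the normalized density, $e^{\alpha s^2/4}$ therefore has mean at most $Ce^{2D}$. Jensen's inequality yields $|\Delta-y|\le C(1+\Xi^2)$. It follows that the event $\{\Xi>\sqrt\delta\}$ contributes at most $C\delta$ to $\mathbb E|\Delta-y|$.

On the complementary event, the function in (16) lies between two non-random functions of $s$ that depend only on $\alpha$ and $\delta$; recall that $\tau\le\delta^2$. Both tend to $e^{-\alpha s^2}$ as $\delta\to0$, and both are bounded by $Ce^{-\alpha s^2/2}$. By dominated convergence, $|\Delta-y|$ tends to zero uniformly on this event. Hence $\sup_\mu\inf_y\mathbb E_\mu|\Delta-y|\to0$ as $\delta\to0$. Since $\rho\le\delta$, the first inequality in (6) completes the proof. □

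## Appendix A: Auxiliary results

**Lemma 12.** *Let $y\in\mathbb R$ and $\varepsilon=\max\{\rho,\mathbb E_\mu|\Delta-y|\}$. Then $d(F_\mu,\Phi_y)\le C_d\,\varepsilon$. Here $C_d=1$ for $d_L$, $C_d=2$ for $d_{[t]}$, $d_\infty$ and $d_{TV}$, and $C_d=2/\phi(|\Phi^{-1}(p)|+1)$ for $d_{(p)}$.*

*Proof.* The variables $\xi+\Delta$ and $\xi+y$ have cdfs $F_\mu$ and $\Phi_y$. This gives the bound for $d_L$. Given $Z$, both are normal with variance $1-\rho^2$. If $\rho^2\le1/2$, it follows that
$$d_{TV}(F_\mu,\Phi_y)\le\frac{\mathbb E_\mu|\Delta-y|}{\sqrt{2\pi(1-\rho^2)}}\le\varepsilon.$$
Otherwise $d_{TV}\le1\le2\varepsilon$.

For the quantile, let $z=\Phi^{-1}(p)$, $\phi_0=\phi(|z|+1)$ and $x=|F_\mu^{-1}(p)-y-z|$. At the point between the two quantiles whose distance from $y+z$ is $s<x$, the two cdfs differ by at least $\phi_0\min(s,1)$. If $x\le1$, the bound for $d_\infty$ gives $\phi_0x\le2\varepsilon$. If $x>1$, the bound for $d_L$ gives $\phi_0x/2\le\varepsilon$. □

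**Lemma 13.** *Let $Q_j$ be at most $M$ orthogonal projections in $\mathbb R^m$, of ranks $m_j$, one of which is $I_m$. Let $Z\sim N(0,I_m)$ and $q=m/\log M\ge16$.*

1. *If $\|\mu\|^2\le2m$, then $W=\max_j|2\mu'Q_jZ+Z'Q_jZ-m_j|$ satisfies $\mathbb EW\le9m/\sqrt q$.*
2. *With probability at least $1-2M^{-9}$, we have $\|Q_jZ\|^2/\|Z\|^2\ge m_j/m-40/\sqrt q$ for all $j$.*

*Proof.* For $|s|\le1/4$, the cumulant generating function of $2\mu'Q_jZ+Z'Q_jZ-m_j$ at $s$ is
$$\frac{2s^2\|Q_j\mu\|^2}{1-2s}-\frac{m_j}2\log(1-2s)-sm_j\le10ms^2.$$
Hence $\mathbb Ee^{sW}\le2Me^{10ms^2}$ for $0<s\le1/4$. Jensen's inequality with $s=(5q)^{-1/2}$, together with $\log(2M)\le2\log M$, gives Part 1.

For $\mu=0$, Markov's inequality with $s=q^{-1/2}$ gives $\mathbb P(W>20m/\sqrt q)\le2M^{-9}$. Part 2 follows from
$$\frac{\|Q_jZ\|^2}{\|Z\|^2}\ge\frac{m_j-W}{m+W}\ge\frac{m_j}m-\frac{2W}m.\qquad\square$$

**Lemma 14.** *Let $\bar\nu\ge\nu$ be positive and let $0<\eta\le1$. If $|f(\mu_1)-f(\mu_2)|\ge\eta\bar\nu$, then $d_\infty(F_{\mu_1},F_{\mu_2})\ge c\min(1,\bar\nu)$, where $c>0$ depends only on $\eta$.*

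*Proof.* Suppose first that $\bar\nu\le\eta/12$. By (3),
$$F_\mu(t)=\mathbb E_\mu\Phi\Big(\frac{t-f(\mu)-\zeta}{\sqrt{1-\rho^2}}\Big),\qquad\zeta=\Delta-f(\mu)-r'Z.$$
Here $\mathbb E_\mu\zeta=0$, $\mathbb E_\mu\zeta^2\le4\bar\nu^2$ and $\rho\le1/12$. Since $|\phi'|\le1/4$, Taylor's formula shows that $F_\mu$ is uniformly within $\bar\nu^2$ of the $N(f(\mu),1-\rho^2)$ cdf. Therefore
$$d_\infty(F_{\mu_1},F_{\mu_2})\ge\Phi(\eta\bar\nu)-\tfrac12-2\bar\nu^2\ge\eta\bar\nu/3-2\bar\nu^2\ge\eta\bar\nu/6.$$

Now suppose that $\bar\nu>\eta/12$, and put $\delta=|f(\mu_1)-f(\mu_2)|$. Both distributions have standard deviation at most $S=1+\bar\nu\le13\delta/\eta^2$. Enlarge the interval between the two means by $x>0$ on either side, and use Chebyshev's inequality outside it. This gives
$$\delta\le d_L(F_{\mu_1},F_{\mu_2})\le(\delta+2x)\,d_\infty(F_{\mu_1},F_{\mu_2})+2S^2/x.$$
The choice $x=4S^2/\delta$ yields $d_\infty(F_{\mu_1},F_{\mu_2})\ge(2+16S^2/\delta^2)^{-1}\ge c$. □

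**Lemma 15.** *Let $E_i$ be fewer than $M$ orthogonal projections in $\mathbb R^m$, of ranks $l_i\ge1$, and let $w$ lie in the range of one of them. Put*
$$g(v)=\Big[1+\sum_ie^{\alpha(\|E_iv\|^2-2l_i)}\Big]^{-1},\qquad H(v)=g(v)\,w'v,\qquad b=\max\{w'v:\|E_iv\|^2\le l_i\text{ for all }i\}.$$
*There are constants $c,C>0$, depending only on $M$ and $\alpha$, for which the following holds.*

1. *$\|w\|\le b$ and $\sup_v|H(v)|\le Cb$.*
2. *There are $\mu_1,\mu_2$ with $\|\mu_1-\mu_2\|\le C$ and $|\mathbb E_{\mu_1}H(V)-\mathbb E_{\mu_2}H(V)|\ge cb$.*

*Proof.* We may assume $w\ne0$. Unit vectors satisfy the constraints defining $b$, so $\|w\|\le b$. If $x=\max_i\|E_iv\|/\sqrt{l_i}$, then $|w'v|\le xb$ and $g(v)\le\min\{1,e^{-\alpha(x^2-2)}\}$. This proves Part 1.

For Part 2 write $\bar g(\mu)=\mathbb E_\mu g(V)$ and $\bar H(\mu)=\mathbb E_\mu H(V)$. Since $0\le g\le1$,
$$|\bar H(\mu)-\bar g(\mu)\,w'\mu|\le\|w\|.\tag{17}$$
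The variable $D_i=\|E_iV\|^2-2l_i$ has mean $\|E_i\mu\|^2-l_i$ and variance $2l_i+4\|E_i\mu\|^2$. Let $A=\sqrt{12M}$ and
$$\mathcal C=\Big\{\mu:\|E_i\mu\|\le\max\big(\sqrt{l_i}-A,\ \sqrt{l_i}/2\big)\text{ for all }i\Big\}.$$
For $\mu\in\mathcal C$, Chebyshev's inequality shows that with probability at least $1/2$,
$$D_i\le\|E_i\mu\|^2-l_i+A\sqrt{l_i}\qquad\text{for all }i.$$
The right-hand side is nonpositive if $\sqrt{l_i}\ge2A$. Otherwise it is at most $-\frac34l_i+A\sqrt{l_i}\le A^2/3=4M$. Hence
$$\bar g(\mu)\ge g_0:=e^{-4\alpha M}/(2M)\qquad\text{for all }\mu\in\mathcal C.\tag{18}$$

*Case 1: $\|w\|\le g_0b/16$.* Let $\mu_1$ maximize $w'\mu$ over $\mathcal C$. Then $b/2\le w'\mu_1\le b$, and (17) and (18) give $\bar H(\mu_1)\ge g_0b/2-\|w\|$.

One of the constraints, say the $i$-th, is active at $\mu_1$. For $x>0$ let $\mu_2=\mu_1+(A+x)E_i\mu_1/\|E_i\mu_1\|$. Then $y=\|E_i\mu_2\|\ge\sqrt{l_i}+x$. Under $\mu_2$, the variable $D_i$ has mean at least $xy$ and variance at most $6y^2$. Thus $D_i\ge xy/2\ge x^2/2$ with probability at least $1-24/x^2$. Using $g(V)\le e^{-\alpha D_i}$, (17) and $\|w\|\le b$, we get
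$$\bar H(\mu_2)\le\big(24/x^2+e^{-\alpha x^2/2}\big)(1+A+x)\,b+\|w\|.$$
Choose $x=x(M,\alpha)$ so that the coefficient of $b$ is at most $g_0/4$. Then
$$\bar H(\mu_1)-\bar H(\mu_2)\ge g_0b/4-2\|w\|\ge g_0b/8.$$

*Case 2: $\|w\|>g_0b/16$.* Let $z=w/\|w\|$ and $\psi(s)=\bar H(sz)$. By (18) at $\mu=0$, and since $\mathbb P(|z'Z|<g_0/2)\le g_0/2$,
$$\psi'(0)=\|w\|\,\mathbb E[g(Z)(z'Z)^2]\ge\|w\|\,g_0^3/8\ge g_0^4b/128.$$
By Part 1, $|\psi''(s)|=|\mathbb E[H(sz+Z)((z'Z)^2-1)]|\le Cb$. Hence $\psi(s)-\psi(0)\ge cb$ for a sufficiently small $s=s(M,\alpha)>0$. □
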